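# Limits of covariate adjustment in case-control association studies with an unrecorded non-confounding covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In case-control logistic regression, a constrained maximum likelihood method that uses the disease prevalence and exposure-covariate independence can improve on both the adjusted and the unadjusted analysis. We determine how much of this improvement survives when the model contains a second independent covariate that is not recorded. For a binary recorded covariate and small exposure effects, the constrained estimator can converge to a value of the wrong sign, which the two ordinary estimators never do. In a balanced design this is possible exactly when the prevalence is below $(3-\sqrt5)/4$ or above $(1+\sqrt5)/4$. For a binary covariate we also find the largest Pitman efficiency over the unadjusted test that any test can guarantee, and we attain it. Finally, let the recorded covariate have a density bounded above and below on an interval, with Lipschitz observed log odds of disease and an otherwise unrestricted effect. For a fixed exposure effect, alternatives that an oracle detects with $N$ subjects then require of order $N^{6/5}$ subjects in the worst case, and this order is attained.

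KEY WORDS: Asymptotic relative efficiency; Case-control design; Constrained maximum likelihood; Minimax testing; Omitted covariate.

## 1 Introduction

Omitting a risk factor that is independent of the exposure shrinks the exposure coefficient of a logistic regression toward zero (Gail et al., 1984; Neuhaus & Jewell, 1993). In a randomized trial the omission also costs power (Robinson & Jewell, 1991). In a case-control study of a rare disease it can gain power instead (Kuo & Feingold, 2010; Pirinen et al., 2012).

Prevalence information offers a way out of this dilemma. Zaitlen et al. (2012) used it in a liability threshold model. Zhang et al. (2018) maximized the retrospective likelihood subject to a known prevalence and exposure-covariate independence. Zhang et al. (2026) analyzed that method for one binary covariate. They established its advantage for rare diseases and its stability under a misspecified prevalence, and they described the resulting test as asymptotically uniformly most powerful. They left several independent covariates, and continuous covariates, for future work.

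This theory treats the recorded covariate as the only risk factor besides the exposure. Other risk factors are nearly always present, and most are not recorded. They leave the tests valid but change their power. Clayton (2012) pointed out that the best test depends on the link function, and Matthews and Badi (2014) quantified the attenuation in trials when some of several normal covariates are omitted. We know of no sharp bound on what a case-control test can achieve when the omitted covariate is unknown.

We obtain such bounds, keeping the logistic model, the independence assumption and the prevalence exactly correct. There are three findings.

1. With two binary covariates, one of them unrecorded, the constrained estimator can reverse the sign of a small exposure effect. We determine exactly when this is possible.
2. For a binary recorded covariate, we find the largest gain over the unadjusted test that can be guaranteed against all unrecorded covariates. For a rare disease it is exactly the part of the constrained method's gain that comes from the controls, to leading order.
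3. For a continuous recorded covariate satisfying Condition 1 below, with an unrestricted effect, no test stays within a constant factor of the optimal sample size. For a fixed exposure effect, an oracle sample size $N$ becomes $N^{6/5}$ in the worst case. Statistics linear in the exposures lose a factor of order $N^{1/3}$ in efficiency.

The test in the second finding applies the augmentation idea of Robins et al. (1994); see van der Laan (2008) for case-control designs with known prevalence. The third finding uses Ingster's mixture method (Ingster & Suslina, 2003), with a prior of the kind familiar from sparse and nonnegative alternatives (Baraud, 2002; Wei et al., 2019). Tests for a nonnegative Lipschitz signal are also discussed by Preuß et al. (2013). Our contribution is to identify the alternatives that an unrecorded covariate generates and to derive the resulting thresholds and exponents.

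## 2 Models and Approaches

Let $D$ be the disease status, $E$ a binary exposure, $X$ a recorded covariate and $U$ an unrecorded real-valued covariate. Assume that $E$, $X$ and $U$ are mutually independent in the population and that
$$
\mathrm{pr}(D=1\mid X,E,U)=\mathrm{expit}\{m(X)+\gamma E+U\},\tag{2.1}
$$
where $\mathrm{expit}(\eta)=e^\eta/(1+e^\eta)$. The model of Zhang et al. (2026) has $X$ binary and $U=0$. Write $f=\mathrm{pr}(D=1)$, $\pi=\mathrm{pr}(E=1)\in(0,1)$ and $v=\pi(1-\pi)$. We test $H_0:\gamma=0$, under which $E$ is independent of $(D,X)$.

Put $F(\eta)=\mathbb E\,\mathrm{expit}(\eta+U)$ and $G(\eta)=(1-\pi)F(\eta)+\pi F(\eta+\gamma)$. The observed risk is
$$p(x)=\mathrm{pr}(D=1\mid X=x)=G\{m(x)\}.$$
Since $G$ is an increasing bijection onto $(0,1)$, we may prescribe $p$ in place of $m$. Whenever we vary $U$ or $\gamma$, we hold $p$ and the law of $X$ fixed. The prevalence and the law of $(D,X)$ therefore stay the same. The *matched null* is the model with $\gamma=0$ and the same $\pi$.

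Define
$$
\Delta(x)=F\{m(x)+\gamma\}-F\{m(x)\},\qquad w=\frac{\Delta}{p(1-p)},\qquad u=D-p(X),\qquad S=w(X)u .
$$
Then $\mathrm{pr}(D=1\mid X,E)=p+(E-\pi)\Delta$, and Bayes' rule gives the exact identity
$$
\mathrm{pr}(E=1\mid D,X)=\pi+vS.\tag{2.2}
$$

We sample $n_1=sn$ cases and $n_0=(1-s)n$ controls, with $0<s<1$. By (2.2), the likelihood ratio to the matched null is
$$
W=\prod_{i=1}^n\{1+(E_i-\pi)S_i\}.\tag{2.3}
$$
A subscript $s$ refers to the law of $(D,X)$ for a randomly chosen study subject. Let $q(x)=\mathrm{pr}_s(D=1\mid X=x)$ and $\bar p=\mathbb E_s\,p(X)$.

We follow Zhang et al. (2026) in naming three methods. MAR regresses $D$ on $E$, and ADJ regresses $D$ on $E$ and $X$. ADJCON maximizes the retrospective likelihood of the model with $U=0$, subject to independence and the true value of $f$. Their estimators are $\hat\gamma_M,\hat\gamma_A,\hat\gamma_{AC}$, and their Wald statistics are $T_M,T_A,T_{AC}$.

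A *score statistic* has the form $\sum_i(E_i-\bar E)\,t(D_i,X_i)$ with $0<\mathrm{var}_s(t)<\infty$. For binary $X$, the three Wald statistics are locally equivalent to the choices $t=D$, $t=D-q$ and $t=u$. This is standard for the first two, and Appendix B covers the third. For continuous $X$ we identify the methods with these scores.

By (2.2), the standardized statistic has mean approximately $(nv)^{1/2}\mathrm{cov}_s(t,S)/\mathrm{sd}_s(t)$. We therefore define its efficiency, relative to the best choice $t=S$, as
$$
e(t)=\mathrm{corr}_s^2(t,S).
$$
As $\gamma\to0$ we have $w(x)=\gamma a(x)+O(\gamma^2)$, where
$$a=\frac{F'\{F^{-1}(p)\}}{p(1-p)}>0 .$$
If $U=0$ then $a=1$. Pitman's efficiency of one score statistic relative to another is
$$e_P(t_1,t_2)=\mathrm{corr}_s^2(t_1,au)/\mathrm{corr}_s^2(t_2,au).$$

## 3 Main Results

Section 3.1 treats the sign of the three estimators, and Section 3.2 the efficiency that can be guaranteed. Both concern a binary $X$. Section 3.3 gives minimax sample sizes for a continuous $X$.

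### 3.1 Asymptotic bias with an unrecorded covariate

The following lemma describes the alternatives that $U$ can produce.

**Lemma 3.1.** *Assume (2.1) with $\gamma\ne0$.*

1. *We have $\Delta=h(p)$, where $h$ vanishes at $0$ and $1$ and has the sign of $\gamma$ in between. The function $h$ is Lipschitz with constant $L=\min\{e^{|\gamma|}-1,\ 1/\min(\pi,1-\pi)\}$. Moreover $|w|\le2L$, and $w$ is $3L$-Lipschitz as a function of $\mathrm{logit}\,p$.*
2. *With $\tilde t=t-\mathbb E_st$,*
$$
\mathrm{cov}_s(t,S)=\mathbb E\{\Delta(X)\psi_t(X)\},\qquad \psi_t(x)=\frac sf\,\tilde t(1,x)-\frac{1-s}{1-f}\,\tilde t(0,x).
$$
3. *If $X$ is binary and $p(0)\ne p(1)$, then $a(1)/a(0)$ takes every positive value as $U$ ranges over two-point distributions.*

The weights $\psi_t$ are positive for MAR and ADJ. For ADJCON they need not be, since
$$
\psi_D=\frac{s(1-s)}{f(1-f)},\qquad \psi_u(x)=\frac{s(1-s)-(s-f)\{p(x)-\bar p\}}{f(1-f)}.\tag{3.1}
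$$
Put
$$
\zeta=\max_x\frac{(s-f)\{p(x)-\bar p\}}{s(1-s)} .
$$

**Theorem 3.2.** *Let $X$ be binary with $p(0)\neq p(1)$. For every $U$ and $\gamma\ne0$, the limits of $\hat\gamma_M$ and $\hat\gamma_A$ have the sign of $\gamma$. For fixed $U$ and sufficiently small $|\gamma|$, the estimator $\hat\gamma_{AC}$ converges in probability to*
$$
\gamma_{AC}=\gamma\,\frac{\mathrm{cov}_s(u,au)}{\mathrm{var}_s(u)}+O(\gamma^2).\tag{3.2}
$$

1. *If $\zeta\le1$, the coefficient of $\gamma$ in (3.2) is positive for every $U$.*
2. *If $\zeta>1$, it is negative for some two-point $U$ and zero for another.*
3. *For given $f$ and $s$, a binary covariate with $\zeta>1$ exists if and only if*
$$
(s-f)^2>\min(f,s)-fs.\tag{3.3}
$$

Reversal is caused by the sampling design, since $\zeta=0$ when $f=s$. For $s=1/2$, inequality (3.3) says that $\min(f,1-f)<(3-\sqrt5)/4\approx0.191$.

As an example, let $X$ and $Y$ be independent indicators, each with frequency $0.01$, and let $Y$ be unrecorded. Take $s=1/2$ and log odds of disease $-10+11.5X+16Y$ at $\gamma=0$. The prevalence is $0.018$. To first order in $\gamma$, the limits of $\hat\gamma_M$, $\hat\gamma_A$ and $\hat\gamma_{AC}$ are $0.087\gamma$, $0.012\gamma$ and $-0.016\gamma$.

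In a balanced study of an uncommon disease, reversal requires a stratum with risk above $1/2$. A loss of efficiency requires much less, as the next two corollaries show.

**Corollary 1.** *For binary $X$ with $p(0)\ne p(1)$,*
$$
\inf_U e_P(T_{AC},T_M)=\{\max(1-\zeta,0)\}^2\,\frac{s(1-s)}{\mathrm{var}_s(u)} .
$$
*The infimum is unchanged if $U$ is restricted to two-point distributions.*

### 3.2 Guaranteed asymptotic relative efficiencies

We next ask how much any test can be sure to gain over MAR. Define
$$
V=q(1-q)+(q-p)^2,\qquad k=\frac{q(1-q)}V,\qquad \mu=\frac{\mathbb E_s(kp)}{\mathbb E_sk},\qquad \kappa=\frac{\mathbb E_s\{k(p-\mu)^2\}}{s(1-s)},
$$
and
$$
w^*=1+\frac{(q-p)(p-\mu)}V,\qquad t^*=w^*(X)\,u .
$$

**Theorem 3.3.** *Let $X$ be binary with $p(0)\ne p(1)$. Then $0<\kappa<1$, and the following hold.*

1. *For every $U$, $e_P(t^*,T_M)=1/(1-\kappa)$.*
2. *There is a two-point $U$ for which no test improves on $t^*$. Precisely, let $\delta>0$ and $\gamma_n=\pm\delta n^{-1/2}$, with suitable exposure prevalences $\pi_n=\pi+O(n^{-1/2})$. Among tests of a given asymptotic level, the one-sided test based on $t^*$ in the direction of $\gamma_n$ maximizes the limiting power. The two-sided test maximizes the limiting power averaged over the two signs.*

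Thus $1/(1-\kappa)$ is the largest efficiency over MAR that can be guaranteed. When $f$ is known, $t^*$ can be estimated from the $(D_i,X_i)$ without changing these conclusions.

**Corollary 2.** *Let $f\to0$, with $s$ fixed and with fixed, distinct laws of the binary $X$ among cases and controls. Then*
$$
\begin{aligned}
e_P(T_{AC},T_M)\big|_{U=0}&=1+\frac{\mathrm{var}(p\mid D=0)}s+\frac{\mathrm{var}(p\mid D=1)}{1-s}+O(f^3),\\
\frac1{1-\kappa}&=1+\frac{\mathrm{var}(p\mid D=0)}s+O(f^3),\\
\inf_Ue_P(T_{AC},T_M)&=1-\frac{2\{\max_xp(x)-\mathbb E(p\mid D=1)\}}{1-s}+O(f^2).
\end{aligned}
$$

The first line is a gain of order $f^2$, as in Theorem 3.4 of Zhang et al. (2026). The coefficient printed in their arXiv version has one further term, which our exact formula (C.1) does not produce. The second line shows that only the contribution of the controls can be guaranteed. The third shows that ADJCON risks a loss of order $f$ in return for its gain of order $f^2$. The least favorable $U$ here depends on $f$.

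### 3.3 Minimax sample sizes with a continuous covariate

We now compare every test with an oracle that knows the alternative.

**Condition 1.** For a constant $B\ge2$, the covariate $X$ has a density on $[0,1]$ lying between $1/B$ and $B$. The observed log odds $\ell=\mathrm{logit}\,p$ is $B$-Lipschitz. Both $\pi$ and $s$ lie in $[1/B,1-1/B]$.

The prevalence is unrestricted. Below, $c$ and $C$ denote positive constants that depend only on $B$. For $\gamma\neq0$ define
$$
N=1/\mathbb E\{w(X)^2\}.
$$

**Lemma 3.4.** *Assume Condition 1. If $n\le cN$, no test of size at most $0.05$ under the matched null has power above $0.1$. If $n\ge CN$, a level $0.05$ test constructed from $S$ has power at least $0.8$.*

So $N$ is the oracle's sample size, up to constants.

We now define a test that does not know $U$. Fix $g\in(0,1]$, and divide $[0,1]$ into $K=\lceil(g^2n)^{1/3}\rceil$ equal bins. Crossing the bins with $D$ gives $2K$ cells $r$, with counts $n_r$. Put
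$$
Q(y)=\sum_{r:\,n_r\ge1}\frac1{n_r}\sum_{\substack{i,i'\in r\\ i\ne i'}}(E_i-y)(E_{i'}-y).
$$
Let $\bar E_1$ and $\bar E_0$ be the exposure frequencies among cases and controls. The test $\varphi_g$ rejects if
$$
|\bar E_1-\bar E_0|>4(1/n_1+1/n_0)^{1/2}\qquad\text{or}\qquad Q(\bar E)>50K^{1/2}.\tag{3.4}
$$
It uses no knowledge of $f$, $p$ or $\pi$. The choice $g=1$ requires no knowledge of $\gamma$ either.

**Theorem 3.5.** *Assume Condition 1.*

1. *The test $\varphi_g$ has level $0.05$. Its power is at least $0.8$ against every model with $0<\min(|\gamma|,1)\le g$ and*
$$n\ge Cg^{2/5}N^{6/5}.$$
2. *Fix the law of $X$, $p$, $\pi$, $s$ and $\gamma$, with $\ell'\ge1/B$ almost everywhere and $\min(|\gamma|,1)=g$. Suppose that $N_0\ge C/g^2$ and*
$$n\le cg^{2/5}N_0^{6/5}.$$
*For every test of size at most $0.05$ under the matched null, there is a bounded $U$ for which $N\le N_0$ and the power is at most $0.1$.*

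The lower bound applies to tests that know $f$, $\pi$, $\gamma$ and the whole law of $(D,X)$. It holds when $X$ is uniform and $p(x)=\mathrm{expit}(\alpha+\beta x)$ with $1/B\le\beta\le B$. In that case the usual logistic model for $D$ given $X$ is exactly correct.

With $g=\min(|\gamma|,1)$, the oracle needs of order $g^{-2}$ subjects when $U=0$. Hence $\Lambda=g^2N$ measures how much the unrecorded covariate inflates its sample size. Theorem 3.5 says that not knowing the law of $U$ costs a further factor of order $\Lambda^{1/5}$, uniformly in the effect size and the prevalence. Score statistics pay more.

**Theorem 3.6.** *In the setting of Theorem 3.5(2), with no restriction on $n$, every $t$ admits a bounded $U$ for which $N\le N_0$ and*
$$e(t)\le C(g^2N_0)^{-1/3}.$$
*Conversely, under Condition 1 and $0<\min(|\gamma|,1)\le g$, both MAR and ADJ have efficiency at least $c(g^2N)^{-1/3}$.*

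In worst-case order, therefore, no score statistic improves on MAR. This includes ADJCON. The quadratic component of (3.4) lowers the exponent from $1/3$ to $1/5$.

## Appendix

Sections A to C prove the results of Sections 3.1 and 3.2. Sections D to F prove those of Section 3.3. Section G discusses the scope of the results.

## A Proof of Lemma 3.1

*Part 1.* The inequality $|\mathrm{expit}''|\le\mathrm{expit}'$ gives $|F''|\le F'$. Hence $\rho=F'(\eta+\gamma)/F'(\eta)$ lies in $[e^{-|\gamma|},e^{|\gamma|}]$. Define $h\{G(\eta)\}=F(\eta+\gamma)-F(\eta)$. This function has the sign of $\gamma$ and tends to zero at both ends of $(0,1)$. Its derivative is
$$
h'=\frac{\rho-1}{1-\pi+\pi\rho}.
$$
This lies between $-1/(1-\pi)$ and $1/\pi$. Also $|h'|\le|\rho-1|/\min(1,\rho)\le e^{|\gamma|}-1$. Thus $|h(y)|\le L\min(y,1-y)$, so $|w|\le2L$. The derivative of $w$ with respect to $\mathrm{logit}\,p$ is $h'(p)-(1-2p)w$, which is at most $3L$ in absolute value.

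*Part 2.* Relative to the population law of $X$, the sampling law gives weight $sp/f$ to cases and $(1-s)(1-p)/(1-f)$ to controls. The corresponding values of $S$ are $\Delta/p$ and $-\Delta/(1-p)$. Substitute these into $\mathbb E_s(\tilde tS)$.

*Part 3.* Let $U=b>0$ with probability $\omega$, and $U=0$ otherwise. With $A_0=\mathrm{expit}(\eta)$ and $A_1=\mathrm{expit}(\eta+b)$,
$$
F=(1-\omega)A_0+\omega A_1,\qquad F'=(1-\omega)A_0(1-A_0)+\omega A_1(1-A_1),\qquad A_0(1-A_1)\le e^{-b}.
$$
Solve $F(\eta)=y$ and let $b\to\infty$. There are three cases.

- If $y=\omega$, then $(1-\omega)A_0=\omega(1-A_1)$. Both sides tend to zero, so $F'\to0$.
- If $y>\omega$, then $A_0$ stays away from zero. Hence $A_1\to1$ and $A_0\to(y-\omega)/(1-\omega)$.
- If $y<\omega$, then $1-A_1$ stays away from zero. Hence $A_0\to0$ and $A_1\to y/\omega$.

In the last two cases $F'$ has a positive limit. So $a(1)/a(0)\to\infty$ when $\omega=p(0)$, and $a(1)/a(0)\to0$ when $\omega=p(1)$. The ratio is continuous in $(\omega,b)$, so it takes every positive value. ∎

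## B Proof of Theorem 3.2 and Corollary 1

*The ordinary estimators.* The marginal risk difference is $\mathbb E\Delta(X)$, which has the sign of $\gamma$. So does the limit of $\hat\gamma_M$.

For ADJ, profile the two intercepts out of the expected prospective log-likelihood. The result is concave in the exposure coefficient. By (2.2), its derivative at zero is
$$v\,\mathbb E_s\{S(D-q)\}=v\,\mathbb E_s\{wq(1-q)\}.$$
This has the sign of $\gamma$, and hence so does the maximizer.

*The constrained estimator.* Parametrize the working model of ADJCON by $\vartheta=(\theta_1,\theta_0,\pi,\gamma)$, where $\theta_d=\mathrm{pr}(X=1\mid D=d)$. Given $f$, the first two coordinates determine $p$ and the law of $X$. The intercepts are then $m=G^{-1}(p)$, computed with $U=0$. By (2.2), the working cell probabilities are
$$
P_\vartheta(x,j\mid d)=\theta_d^x(1-\theta_d)^{1-x}\,\pi^j(1-\pi)^{1-j}\,\big[1+(j-\pi)\,w_\vartheta(x)\{d-p(x)\}\big],
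$$
where $j$ is the exposure, and $w_\vartheta=\gamma+O(\gamma^2)$ is smooth in $\vartheta$.

Let $\vartheta_0$ be the matched null. The scores there for $\pi$ and $\gamma$ are $(E-\pi)/v$ and $(E-\pi)u$. Both are orthogonal to the scores for $\theta_1$ and $\theta_0$. Their information matrix has determinant $\mathrm{var}_s(u)>0$. The efficient score for $\gamma$ is $(E-\pi)\tilde u$, with variance $v\,\mathrm{var}_s(u)$.

Let $y$ be the observed table of case and control frequencies, and let $y_0=P_{\vartheta_0}$. Any $\vartheta$ that fits $y$ at least as well as $\vartheta_0$ has Kullback–Leibler divergence from $y$ no larger than that of $y_0$. Hence $P_\vartheta\to y_0$ as $y\to y_0$.

The parameter $\vartheta$ is a continuous function of $P_\vartheta$, because mixing the case and control tables with weights $f$ and $1-f$ recovers the population table. For $y$ near $y_0$, a global maximizer therefore exists and lies in a small neighborhood of $\vartheta_0$. The log-likelihood is strictly concave in that neighborhood. By the implicit function theorem, the maximizer is a smooth function of $y$, and
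$$
\hat\gamma_{AC}=\frac{n^{-1}\sum_i(E_i-\pi)\tilde u_i}{v\,\mathrm{var}_s(u)}+O(\|y-y_0\|^2).\tag{B.1}
$$
This gives the local equivalence of $T_{AC}$ with the score $u$.

Under (2.1), the table $y$ converges to a limit within $O(\gamma)$ of $y_0$. By (2.2), the numerator in (B.1) converges to $v\,\mathrm{cov}_s(u,S)$. Since $S=\gamma au+O(\gamma^2)$, we obtain (3.2).

*Parts 1 and 2, and Corollary 1.* By Lemma 3.1(2) and (3.1), $\mathrm{cov}_s(D,au)>0$ and
$$
\frac{\mathrm{cov}_s(u,au)}{\mathrm{cov}_s(D,au)}=\sum_{x=0}^1\lambda_x\left[1-\frac{(s-f)\{p(x)-\bar p\}}{s(1-s)}\right].\tag{B.2}
$$
Here the $\lambda_x$ sum to one and are proportional to $\mathrm{pr}(X=x)\,a(x)p(x)\{1-p(x)\}$. They are always positive. By Lemma 3.1(3), two-point covariates produce all positive weights.

The smaller bracket in (B.2) equals $1-\zeta$. The larger is at least $1$, because $\bar p$ lies between $p(0)$ and $p(1)$. Parts 1 and 2 follow. Corollary 1 also follows, since $e_P(T_{AC},T_M)$ is the square of (B.2) multiplied by $s(1-s)/\mathrm{var}_s(u)$.

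*Part 3.* Let $R=\mathrm{var}\{p(X)\}/\{f(1-f)\}$. Then
$$
\mathbb E(p\mid D=1)=f+(1-f)R,\qquad \mathbb E(p\mid D=0)=f(1-R),\qquad \bar p=f+(s-f)R.\tag{B.3}
$$
Suppose that $f<s$. Since $p<1$ and $\bar p\ge f$, we have $s(1-s)\zeta<(s-f)(1-f)$. To approach this bound, let $\mathrm{pr}(X=1)\to0$ with $f$ and $p(1)$ fixed, so that $R\to0$, and then let $p(1)\to1$.

Thus $\zeta>1$ is possible exactly when $(s-f)(1-f)>s(1-s)$, which rearranges to (3.3). For $f>s$, exchange cases and controls. For $f=s$, both $\zeta>1$ and (3.3) fail. ∎

## C Proof of Theorem 3.3 and Corollary 2

*Part 1.* We have $V=\mathbb E_s(u^2\mid X)$ and
$$
Vw^*=\mathbb E_s\{(D-\mu)u\mid X\}=q(1-p)(1-\mu)+(1-q)p\mu .
$$
Since $0<\mu<1$, it follows that $w^*>0$.

Put $\varepsilon=D-\mu-t^*$. The last display gives $\mathbb E_s(\varepsilon u\mid X)=0$. Using $D-\mu=u+(p-\mu)$, we find
$$
\mathbb E_s(\varepsilon\mid X)=k(p-\mu),\qquad \mathbb E_s(\varepsilon^2\mid X)=\mathbb E_s\{\varepsilon(D-\mu)\mid X\}=k(p-\mu)^2 .
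$$
By the choice of $\mu$, the variable $\varepsilon$ has mean zero. It is therefore uncorrelated with every product of $u$ and a function of $X$, including $au$ and $t^*$. Consequently
$$
\mathrm{cov}_s(t^*,au)=\mathrm{cov}_s(D,au),\qquad \mathrm{var}_s(t^*)=s(1-s)(1-\kappa).
$$
This proves Part 1. We have $\kappa>0$ because $p$ is not constant, and $\kappa<1$ because $t^*$ is not constant.

Replacing $t^*$ by a consistent estimate based on the $(D_i,X_i)$ changes the statistic by $o_P(n^{1/2})$ under the null. Indeed, the exposures are then independent of that estimate. Contiguity extends this to local alternatives.

*Part 2.* By Lemma 3.1(3), there is a two-point $U$ with $a$ proportional to $w^*$. Put $z=au-\mathbb E_s(au)$ and $\pi_n=\pi-v\gamma_n\mathbb E_s(au)$. Then (2.2) becomes
$$\mathrm{pr}(E=1\mid D,X)=\pi+v\gamma_nz+O(n^{-1}).$$
The log-likelihood ratio to the null with exposure prevalence $\pi$ is
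$$
\gamma_n\sum_i(E_i-\pi)z_i-\tfrac12\delta^2v\,\mathrm{var}_s(z)+o_P(1).
$$
The sum is asymptotically normal and is equivalent to a positive multiple of the score statistic for $t^*$. The Neyman–Pearson lemma gives the one-sided claim. Applied to the equal mixture of the two signs, whose likelihood ratio is asymptotically increasing in the absolute value of the sum, it gives the two-sided claim.

*Corollary 2.* By (B.3), $\mathrm{cov}_s(D,u)=s(1-s)(1-R)$ and
$$
\mathrm{var}_s(u)=s(1-s)(1-R)^2+s\,\mathrm{var}(p\mid D=1)+(1-s)\,\mathrm{var}(p\mid D=0).
$$
For $U=0$ this gives, at every prevalence,
$$
e_P(T_{AC},T_M)=1+\frac{s\,\mathrm{var}(p\mid D=1)+(1-s)\,\mathrm{var}(p\mid D=0)}{s(1-s)(1-R)^2}.\tag{C.1}
$$
In the limit considered, $p$ and $R$ are $O(f)$ while $q$ is fixed. The first expansion follows.

For the second, note that $k=(1-q)\{1+O(f)\}$ and that $\mu$ minimizes $\mathbb E_s\{k(p-\mu)^2\}$. Hence $\kappa=\mathrm{var}(p\mid D=0)\{1+O(f)\}/s$.

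For the third, Corollary 1 gives $1-2\zeta+2R+O(f^2)$. Now use $\zeta=(\max p-\bar p)/(1-s)+O(f^2)$ and $\bar p+(1-s)R=\mathbb E(p\mid D=1)$. ∎

## D Proof of Lemma 3.4

From here on, $\lesssim$ and $\asymp$ hide constants that depend only on $B$, and norms are Lebesgue norms on $[0,1]$.

Under Condition 1, both $p/f$ and $(1-p)/(1-f)$ lie in $[e^{-B},e^B]$. The case and control densities of $X$, and also $q(1-q)$, are therefore bounded above and away from zero. Since $\mathbb E_s\{w^2q(1-q)\}\le\mathrm{var}_s(S)\le\mathbb E_sS^2\le \mathbb E_sw^2$,
$$
\mathrm{var}_s(S)\asymp\mathbb E_sS^2\asymp\|w\|_2^2\asymp1/N,\qquad \mathbb E_s|S|\lesssim\|w\|_1.\tag{D.1}
$$

Let $\mathbb E_0$ denote expectation under the matched null. For any likelihood ratio $W$, the power of a test exceeds its size by at most
$$
\tfrac12\mathbb E_0|W-1|\le\tfrac12(\mathbb E_0W^2-1)^{1/2}.\tag{D.2}
$$
By (2.3), $\mathbb E_0W^2\le\exp(nv\,\mathbb E_sS^2)$. This proves the first claim.

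For the second, let $T=\sum_iE_i(S_i-\bar S)$ and $V_n=\sum_i(S_i-\bar S)^2$. Given the $(D_i,X_i)$, the statistic $T$ has variance at most $V_n/4$. Its mean is zero under any null and $vV_n$ under the alternative. By Chebyshev's inequality, rejecting when $T>3V_n^{1/2}$ has level at most $1/36$. Its conditional power exceeds $0.9$ once $V_n$ exceeds a constant.

Write $V_n=\sum_i(S_i-\mathbb E_sS)^2-n(\bar S-\mathbb E_sS)^2$. The first term has mean $n\,\mathrm{var}_s(S)$. Its variance is $\lesssim n\,\mathrm{var}_s(S)$, because $S$ is bounded. The second term has mean at most $\mathrm{var}_s(S)$. So $V_n$ exceeds the required constant with probability at least $0.9$ when $n\ge CN$. ∎

## E Proof of Theorem 3.5

### E.1 Upper bound

If $\min(|\gamma|,1)\le g$, then $L\lesssim g$ in Lemma 3.1. Hence $w$, $S(0,\cdot)$ and $S(1,\cdot)$ are bounded by $Cg$ and are $Cg$-Lipschitz in $x$. In particular $g^2N\gtrsim1$.

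*Moments of $Q$.* Condition on the cell $r(i)$ of every subject. The $E_i$ are then independent, with means $\pi+d_{r(i)}$, where $d_r=v\,\mathbb E_s(S\mid r)$. The conditional mean of $Q(\pi)$ is
$$M=\sum_r(n_r-1)_+d_r^2 .$$
Let $\sigma_r^2\le1/4$ be the variance of an exposure in cell $r$. A nonempty cell contributes
$$\frac{2n_r(n_r-1)\sigma_r^4+4n_r(n_r-1)^2d_r^2\sigma_r^2}{n_r^2}$$
to the conditional variance. Therefore
$$
\mathrm{var}\{Q(\pi)\mid\text{cells}\}\le K/4+M.\tag{E.1}
$$

Next we replace $\pi$ by $\bar E$. With $\lambda_i=1-1/n_{r(i)}\in[0,1]$,
$$
Q(\bar E)-Q(\pi)=-2(\bar E-\pi)\sum_i\lambda_i(E_i-\pi)+(\bar E-\pi)^2\sum_i\lambda_i .
$$
Both $\sum_i\lambda_i(E_i-\pi)$ and $n(\bar E-\pi)$ have second moment at most $n\xi$, where
$$\xi=\frac14+\frac1n\,\mathbb E\Big(\sum_i|d_{r(i)}|\Big)^2 .$$
The Cauchy–Schwarz inequality and (D.1) give
$$
\mathbb E|Q(\bar E)-Q(\pi)|\le3\xi\lesssim1+n\|w\|_1^2.\tag{E.2}
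$$

*Level.* Under $H_0$ we have $M=0$ and $\xi=1/4$. The first event in (3.4) and the event $Q(\pi)>4K^{1/2}$ each have probability at most $1/64$. The event $|Q(\bar E)-Q(\pi)|>46$ has probability at most $3/184$. These bounds sum to less than $0.05$.

*Power.* Suppose that $n\ge C_0g^{2/5}N^{6/5}$, with $C_0$ large. Then $g^2n\ge C_0(g^2N)^{6/5}$ is large, and $K\le2(g^2n)^{1/3}$. It follows that
$$
n/N\ge C_0^{5/6}(g^2n)^{1/6}\ge C_0^{5/6}(K/2)^{1/2}.\tag{E.3}
$$
Because $w$ has constant sign,
$$
|\mathbb E(\bar E_1-\bar E_0)|=\frac{v\,|\mathbb E\Delta(X)|}{f(1-f)}\asymp\|w\|_1 .
$$
So there is a constant $C_1$ such that the first part of (3.4) has power at least $0.8$ whenever $\|w\|_1\ge C_1n^{-1/2}$. Assume from now on that $\|w\|_1<C_1n^{-1/2}$.

Put $\delta^2=\sum_r\mathrm{pr}_s(r)d_r^2$. Within a cell, $S$ varies by at most $Cg/K$. Hence
$$
\frac{\delta^2}{v^2}=\mathbb E_sS^2-\mathbb E_s\big[S\{S-\mathbb E_s(S\mid r)\}\big]\ge\frac cN-\frac{Cg\|w\|_1}K .
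$$
Since $gn^{1/2}\le K^{3/2}$, we have $ng\|w\|_1/K\le C_1K^{1/2}$. Together with (E.3), this gives
$$
n\delta^2\ge(cC_0^{5/6}-C)K^{1/2}.\tag{E.4}
$$

Now $M\ge\sum_id_{r(i)}^2-\sum_rd_r^2$. The first sum has mean $n\delta^2$ and variance at most $n\delta^2$. The second is $\lesssim K\delta^2$, because every cell has probability $\gtrsim1/K$, and $K\le2n^{1/3}$.

For large $C_0$, we therefore have $M\ge n\delta^2/4$ with probability at least $0.95$. On that event, (E.1) and (E.4) give $Q(\pi)\ge M/2$ with conditional probability at least $0.95$. By (E.2), $|Q(\bar E)-Q(\pi)|$ is below a constant not depending on $C_0$ with probability at least $0.95$. By (E.4) again, $Q(\bar E)>50K^{1/2}$ with probability at least $0.85$ when $C_0$ is large enough.

### E.2 Construction of the unrecorded covariates

Let $h_0$ be the function $h$ of Lemma 3.1 for $U=0$, and let $g=\min(|\gamma|,1)$. Then
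$$
e^{-1}g\,\tau(1-\tau)\le|h_0(\tau)|\lesssim g\qquad(0<\tau<1).\tag{E.5}
$$
To see the lower bound, note that $|h_0(\tau)|$ is the integral of $\mathrm{expit}'$ over an interval of length $|\gamma|$ that contains $\mathrm{logit}\,\tau$. Keep a subinterval of length $g$ containing that point, and use $|(\log\mathrm{expit}')'|\le1$.

Now let $K\ge1$ be any integer. Put $I_j=((j-1)/K,\,j/K)$, $y_j=p(j/K)$ and $\omega_j=y_j-y_{j-1}$. Define
$$
\tau_j(x)=\frac{p(x)-y_{j-1}}{\omega_j},\qquad w_j(x)=\frac{\omega_j\,h_0\{\tau_j(x)\}}{p(x)\{1-p(x)\}}\,1_{I_j}(x).
$$
Since $\ell'\asymp1$, on $I_j$ we have $\omega_j/\{p(1-p)\}\asymp1/K$ and $\tau_j'\asymp K$. Thus (E.5) gives
$$
\|w_j\|_2^2\asymp g^2K^{-3}.\tag{E.6}
$$

**Lemma E.1.** *For every $A\subset\{1,\dots,K\}$ there are bounded covariates $U_\sigma$ whose functions $w$ converge to $w_A=\sum_{j\in A}w_j$, boundedly and almost everywhere, as $\sigma\to\infty$. The law of $X$, $p$, $\pi$ and $\gamma$ remain fixed.*

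*Proof.* Put $\omega_0=y_0$ and $\omega_{K+1}=1-y_K$. Let $-U_\sigma$ be a mixture with weights $\omega_0,\dots,\omega_{K+1}$. Component $j$ is the point mass at $j\sigma^2$ if $j\in A$. Otherwise it is uniform on $[j\sigma^2,j\sigma^2+\sigma]$. Let $F_j$ be the function $F$ for component $j$ alone.

Uniformly on the window $|\eta-j\sigma^2|\le\sigma^2/2$,
$$
F(\eta)=y_{j-1}+\omega_jF_j(\eta)+o(1),
$$
and the same holds at $\eta+\gamma$. The values of $G$ at the two ends of the window tend to $y_{j-1}$ and $y_j$. So for fixed $x\in I_j$, the point $m(x)=G^{-1}\{p(x)\}$ eventually lies in the window.

If $j\notin A$, then $F_j'\le1/\sigma$, so $\Delta(x)\to0$. If $j\in A$, then $F_j(\eta)=\mathrm{expit}(\eta-j\sigma^2)$. In that case $m(x)-j\sigma^2$ converges to the solution $z$ of
$$(1-\pi)\,\mathrm{expit}(z)+\pi\,\mathrm{expit}(z+\gamma)=\tau_j(x).$$
Hence $\Delta(x)\to\omega_jh_0\{\tau_j(x)\}$. Boundedness follows from Lemma 3.1(1). ∎

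By (2.3) and bounded convergence, the law of a sample of fixed size converges in total variation. Its limit has likelihood ratio $W_A$, obtained by putting $w=w_A$ in (2.3). The quantities $N$ and $e(t)$ converge as well.

### E.3 Lower bound

Take $J=\lfloor c_1(g^2N_0)^{1/5}\rfloor$ and $K=J^2$. Divide the bins into $J$ blocks of $J$ bins. Form $A$ by choosing one bin from each block, independently and uniformly.

By (E.6), $\|w_A\|_2^2\asymp g^2J^{-5}$. Choose $c_1$ small enough that $\mathbb E\,w_A(X)^2\ge2/N_0$ for every $A$. The assumption $N_0\ge C/g^2$ ensures that $J\ge1$, and hence $J\asymp(g^2N_0)^{1/5}$.

Under the matched null, $E_i-\pi$ has mean zero and is independent of $X_i$. The $w_j$ have disjoint supports. For two sets $A$ and $A'$, it follows that
$$
\mathbb E_0(W_AW_{A'})=\prod_i\big[1+v\,\mathbb E_0\{w_A(X_i)w_{A'}(X_i)u_i^2\}\big]\le\exp(b\,|A\cap A'|),
$$
where $b\asymp ng^2J^{-6}$.

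For independent copies $A$ and $A'$, the count $|A\cap A'|$ is binomial with parameters $J$ and $1/J$. The average $\bar W$ of the $W_A$ therefore satisfies
$$
\mathbb E_0\bar W^2\le\{1+(e^b-1)/J\}^J\le\exp(e^b-1).
$$
If $n\le cg^{2/5}N_0^{6/5}$, then $b\lesssim c$. For small $c$, inequality (D.2) bounds the average power by $0.07$. Some $A$ thus has power at most $0.07$. For large $\sigma$, the corresponding $U_\sigma$ has power at most $0.1$ and $N\le N_0$. ∎

## F Proof of Theorem 3.6

Take $K=\lfloor c_2(g^2N_0)^{1/3}\rfloor$. By (E.6), we can choose $c_2$ so that $\mathbb E\,w_j(X)^2\ge2/N_0$ for all $j$. The functions $S_j=w_ju$ have disjoint supports. Bessel's inequality gives
$$
\sum_{j=1}^K\frac{\mathrm{cov}_s^2(t,S_j)}{\mathbb E_sS_j^2}\le\mathrm{var}_s(t).
$$
As in (D.1), $\mathrm{var}_s(S_j)\asymp\mathbb E_sS_j^2$. Hence $\mathrm{corr}_s^2(t,S_j)\lesssim1/K$ for some $j$. Lemma E.1 with $A=\{j\}$ proves the first claim.

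For the converse, recall that $w$ is bounded by $Cg$ and is $Cg$-Lipschitz. So $|w|\ge\|w\|_\infty/2$ on an interval of length $\gtrsim\|w\|_\infty/g$. Thus $\|w\|_\infty^2\lesssim g\|w\|_1$, and
$$
1/N\lesssim\|w\|_\infty\|w\|_1\lesssim g^{1/2}\|w\|_1^{3/2}.
$$
For $t=D$ and $t=D-q$ we have $\mathrm{var}_s(t)\le1/4$. Their covariances with $S$ are $\psi_D\,\mathbb E\Delta(X)$ and $\mathbb E_s\{wq(1-q)\}$. Both have absolute value $\asymp\|w\|_1$, because $w$ has constant sign. Therefore
$$e(t)\gtrsim N\|w\|_1^2\gtrsim(g^2N)^{-1/3}.\qquad ∎$$

## G Additional discussion

The power advantage of ADJCON rests on an assumption beyond independence and known prevalence, namely that the exposure odds ratio is the same at all levels of the recorded covariate. An unrecorded covariate can break this assumption even when the full logistic model has no interaction. By (B.2), when cases are oversampled, the covariates that reduce the advantage are those that attenuate the exposure effect more in the low-risk stratum. A highly penetrant mutation that accounts for most low-risk cases is an example. When such a factor is plausible and $X$ is binary, the score $t^*$ gives a smaller gain that holds for every $U$.

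The exponent $6/5$ reflects two features of Lemma 3.1. The Lipschitz bound alone would suggest the classical separation rate $n^{-2/5}$ (Ingster & Suslina, 2003), which corresponds to $N^{5/4}$ subjects. The constant sign of $w$ lets the unadjusted comparison detect the diffuse alternatives, and this improves the rate to $n^{-5/12}$.

Our bounds are worst-case statements. The covariates in Lemma E.1 are strong and multimodal, and the associated function $m$ is increasing but far from linear. Theorem 3.5(2) does not cover models in which $m$ is known to be linear or $U$ is known to be normal. The constants in Section 3.3 are not optimized, and in practice (3.4) should be calibrated by permuting the exposures.
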